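\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\BB}{\mathbb B}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\inv}{\operatorname{inv}}

\title{Analytic Regularity and Exponential Neural Approximation\\ for Elliptic Problems in Semianalytic Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singularity enriched physics informed neural networks (PINNs) need the singular functions of the domain, and these are known only for special geometries. We show that, for analytic data, exponential accuracy can be obtained without them. Consider a second-order system with analytic, pointwise coercive coefficients and an analytic source on a bounded semianalytic open set in $\R^d$. The boundary conditions are homogeneous and mixed, with a semianalytic Dirichlet part for which the Poincar\'e inequality holds. Curved edges, conic points, cusps, cracks and tangential contacts are allowed. We prove that finitely many blow-ups, determined by the geometry alone, make the solution uniformly analytic in logarithmic coordinates, up to a power of the distance to the boundary. The proof combines Lipschitz stratification with complex deformation of the domain. Consequently, $\mathrm{ReLU}^3$ networks with $O(|\log\epsilon|^{2d})$ parameters reach accuracy $\epsilon$ in $C^2$ at distance $\epsilon$ from the boundary. They reach it in $H^1$ on the whole domain if the domain is Lipschitz and the solution lies in $H^{1+s}$ for some $s>0$. For the Dirichlet Poisson problem on a semialgebraic domain with a capacity density condition, minimizers of a distance weighted continuous PINN loss with exact boundary conditions converge in $H^1$ at the rate $\exp(-bN^{1/(2d)})$ in the number $N$ of parameters.
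\end{abstract}

\noindent\textbf{AMS subject classifications.} 35B65, 35J57, 32S60, 65N12

\section{Introduction}

Neural solvers for partial differential equations, such as physics informed neural networks (PINNs) \cite{Raissi}, are attractive on complicated domains because they need no mesh. On such domains, however, solutions are singular even for analytic data, and error bounds based on Sobolev regularity give only low algebraic rates.

Hu, Jin and Zhou \cite{HJZ} addressed this difficulty with singularity enriched PINNs, which add known singular functions to the network. They treat polygons and prisms, and analyze the $L^2$ error in two dimensions. Recent variants also start from a known local expansion \cite{Oliveira,Shah}. The conclusions of \cite{HJZ} ask for an extension to conic points, curved edges, solids with varying cross section, higher dimensions and systems, and name the identification of the singular functions as the main obstacle. They also ask for exactly imposed boundary conditions, with a view to stronger estimates.

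In this work we treat all these geometries at once, without identifying any singular function. We show that a suitable resolution of the singularities of the \emph{boundary}, in the sense of Hironaka, also resolves the singularities of the \emph{solution}.

\subsection{Problem setting}
A subset of $\R^d$, $d\ge2$, is \emph{semianalytic} if near every point of $\R^d$ it is a finite union of sets given by finitely many analytic equations and inequalities. It is \emph{semialgebraic} if it has one global description of this kind by polynomials. Let $\Omega$ be a bounded open set, $\Gamma_D\subset\partial\Omega$ a closed set, and $\delta(x)=\dist(x,\partial\Omega)$. Let $V$ be the closure in $H^1(\Omega;\R^m)$ of the functions that vanish near $\Gamma_D$. We seek $u\in V$ with
\begin{equation}\label{problem}
\int_\Omega A\nabla u\cdot\nabla\phi\,dx=\int_\Omega f\cdot\phi\,dx\qquad\text{for all }\phi\in V.
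\end{equation}
Throughout we assume the following.
\begin{itemize}
\item[(A1)] $\Omega$ and $\Gamma_D$ are semianalytic.
\item[(A2)] $\|\phi\|_{L^2(\Omega)}\le C_P\|\nabla\phi\|_{L^2(\Omega)}$ for $\phi\in V$.
\item[(A3)] In a neighborhood of $\overline\Omega$, $A$ and $f$ are real analytic and $A\xi\cdot\xi\ge c_A|\xi|^2$ for all $\xi\in\R^{m\times d}$, with $c_A>0$.
\end{itemize}
Condition (A2) always holds if $\Gamma_D=\partial\Omega$. The setting includes the Poisson problem with mixed boundary conditions, and clamped isotropic elasticity, written with the form $\mu\nabla u\cdot\nabla\phi+(\lambda+\mu)\operatorname{div}u\operatorname{div}\phi$.

Earlier results on such problems fall into four groups.
\begin{itemize}
\item[(i)] Singular expansions are known on corner domains \cite{Dauge} and along curved edges \cite{CD}. They require the domain to be locally diffeomorphic to a cone. For planar semianalytic domains see \cite{Kaiser}.
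\item[(ii)] Weighted Sobolev regularity of every finite order holds on curvilinear polyhedra in any dimension \cite{BMNZ}. The weights are isotropic, and the resulting rates are algebraic.
\item[(iii)] Weighted analytic regularity was proved by Babu\v ska and Guo on polygons \cite{BG}. On three-dimensional polyhedra with flat faces it is due to Guo and Babu\v ska \cite{GB} and Costabel, Dauge and Nicaise \cite{CDN}. These are the results closest to ours.
\item[(iv)] The estimates in (iii) give $hp$ finite elements the rate $\exp(-bN^{1/(2d-1)})$ for $d=2,3$; see \cite{SS} and the references there. They also give ReLU networks of size $O(|\log\epsilon|^{2d+1})$ on polygons and on polyhedra such as the Fichera corner \cite{MOPS}.
\end{itemize}
Interior analyticity alone is far from sufficient. It holds on balls of radius comparable to $\delta$, and about $\epsilon^{1-d}$ such balls are needed to cover $\{\delta>\epsilon\}$. An exponential rate calls for analyticity on long, thin, curved cells that follow all nearby faces and edges simultaneously.

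\subsection{Our contributions}
Under (A1)--(A3), in every dimension, we prove the following.
\begin{itemize}
\item[(i)] After finitely many local blow-ups $\pi$, which depend only on $\Omega$ and $\Gamma_D$,
\[
|(y_1\partial_1)^{\alpha_1}\cdots(y_d\partial_d)^{\alpha_d}(u\circ\pi)|\le C^{|\alpha|+1}\alpha!\,(\delta\circ\pi)^{-d}
\]
in suitable local coordinates $y$ (Theorem \ref{thm:reg}). No cone or Lipschitz condition is needed.
\item[(ii)] Networks with $O(|\log\epsilon|^{2d})$ parameters approximate $u$ within $\epsilon$ in $C^2$ on $\{\delta>\epsilon\}$. If $\Omega$ is Lipschitz and $u\in H^{1+s}(\Omega)$ for some $s>0$, they do so in $H^1(\Omega)$ (Theorem \ref{thm:approx}).
\item[(iii)] For the Dirichlet Poisson problem on a semialgebraic domain with a capacity density condition, for instance a Lipschitz one, minimizers of a continuous PINN loss with exact boundary conditions attain the same rate in $H^1(\Omega)$ (Theorem \ref{thm:pinn}).
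\end{itemize}
We know of no earlier analytic estimate or exponential rate for general semianalytic domains with $d\ge3$, even for the Laplacian. On polygons and polyhedra the specialized results above have sharper weights, and the $hp$ exponent is slightly better than ours.

The proof rests on theorems of Hironaka \cite{Hironaka} and Mostowski \cite{Mostowski}. Continuing solutions along deformed contours is an idea from complex scaling \cite{Hunziker,SZ}. Coverings by few holomorphic charts of logarithmic type are studied in \cite{BN}. The new step is to show that Lipschitz stratifications supply enough boundary-compatible deformations to fill such charts, and that Lipschitz bounds on the deformations suffice.

Section \ref{sec:prelim} collects the tools. Section \ref{sec:reg} proves the regularity theorem, and Section \ref{sec:error} the error bounds. Examples and open questions are in Sections \ref{sec:ex} and \ref{sec:concl}.

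\section{Preliminaries}\label{sec:prelim}

\subsection{Deep neural networks}
We use feedforward networks with the activation $\varrho(t)=\max(t,0)^3$, so every network is a $C^2$ function. For $\epsilon\in(0,\frac12)$, let $\mathcal A_{\epsilon,C}$ be the class of networks of depth at most $C|\log\epsilon|$ with at most $C|\log\epsilon|^{2d}$ nonzero parameters, each of modulus at most $\epsilon^{-C}$.

Since $t^3=\varrho(t)-\varrho(-t)$, finite differences produce $t^2$ and $t$. Hence a bounded number of neurons multiplies two numbers, or passes one to the next layer, exactly; cf.\ \cite{LTY}. A third difference of $\varrho$ gives a nondecreasing $\Theta\in C^{2,1}(\R)$ with $\Theta=0$ on $(-\infty,1]$ and $\Theta(3-t)=1-\Theta(t)$.

We use two further devices. If $0\le\chi_i\le1$, the functions
\begin{equation}\label{pu}
\omega_i=\chi_i\prod_{k<i}(1-\chi_k)
\end{equation}
are nonnegative and sum to one wherever some $\chi_i$ equals one. With $\chi_i=1-\Theta(|x-p_i|^2/r_i^2)$ they form a partition of unity on $\bigcup_iB(p_i,r_i)$, and $\omega_i$ vanishes outside $B(p_i,\sqrt2r_i)$. Reciprocals on $(0,1]$ are approximated, with size and depth $O(n)$, by
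\begin{equation}\label{inv}
\inv_n(t)=\prod_{i=0}^{n-1}\big(1+(1-t)^{2^i}\big)=\frac{1-(1-t)^{2^n}}{t}.
\end{equation}

\subsection{Physics informed neural networks}\label{ssec:pinn}
An open semialgebraic set can be written as $\Omega=\bigcup_{S\in\mathcal S}\{P_j>0,\ j\in S\}$ with finitely many polynomials $P_j$ \cite[Chapter 2]{BCR}. In the spirit of R-functions \cite{Sukumar}, put
\[
\psi=c\sum_{S\in\mathcal S}\prod_{j\in S}\varrho(P_j),
\]
with $c>0$ such that $\psi\le1$. This is a network, and it is positive exactly on $\Omega$. For $-\Delta u=f$ with $u=0$ on $\partial\Omega$, we use the ansatz $\psi v\in H^1_0(\Omega)$, where $v$ is a network, and the loss
\begin{equation}\label{loss}
\mathcal L(v)=\|\delta\,(\Delta(\psi v)+f)\|_{L^2(\Omega)}^2.
\end{equation}
Weighted residuals are familiar from least-squares finite elements near corners \cite{LMW}. For $H^2$ error bounds for PINNs with exact boundary conditions, see \cite{TFZZ}.

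\subsection{Two existing theorems}
We call a germ at $y=0$ \emph{monomial} if it is $y_1^{k_1}\cdots y_d^{k_d}$ times a nonvanishing analytic function.

\begin{theorem}[Hironaka \cite{Hironaka}; see \cite{BM97}]\label{thm:hir}
Let $Q\not\equiv0$ be real analytic near $x^*\in\R^d$. There are a neighborhood $U$ of $x^*$ and a proper map $\pi:M\to U$, composed of finitely many blow-ups with smooth analytic centers, such that at each point of $M$ the germ $Q\circ\pi$ is monomial in suitable analytic coordinates.
\end{theorem}

\begin{theorem}[Mostowski \cite{Mostowski}; see \cite{Par}]\label{thm:most}
Let $X$ be a germ at $0\in\C^n$ of a complex analytic set of dimension $k$. There are complex analytic germs $X=X^k\supset\dots\supset X^0\supset X^{-1}=\emptyset$, represented in a ball around $0$, and a constant $C$ with the following properties. Each stratum $X^j\setminus X^{j-1}$ is empty or a complex manifold of dimension $j$. Put $d_j=\min(1,\dist(\cdot,X^j))$, with $d_j=1$ if the germ $X^j$ is empty. For every $q\in X^j\setminus X^{j-1}$ near $0$ and every $e\in T_qX^j$, there is a vector field $v$ on the ball, tangent to all strata, with
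\[
v(q)=e,\qquad \sup|v|+\Lip(v)\le C|e|/d_{j-1}(q).
\]
\end{theorem}

The last assertion is the extension property of a Lipschitz stratification, applied to the field that is $0$ on $X^{j-1}$ and $e$ at $q$, followed by any Lipschitz extension off $X$.

\section{Resolution of the solution singularities}\label{sec:reg}

\subsection{Representation in logarithmic coordinates}
The following theorem takes the place of a singular function expansion.

\begin{theorem}\label{thm:reg}
Assume {\rm(A1)--(A3)}, and let $x^*\in\overline\Omega$. There are a neighborhood $U$ of $x^*$, a finite composition of blow-ups $\pi:M\to U$, and analytic coordinates $y$ centered at each point of $\pi^{-1}(x^*)$, all depending only on $\Omega$ and $\Gamma_D$, with the following properties in a small cube around $y=0$, for some $c,C>0$.
\begin{itemize}
\item[{\rm(i)}] Each open orthant is mapped into $\Omega$ or into $\R^d\setminus\Omega$. In the first case $\delta(\pi(y))\ge c|y_1\cdots y_d|^C$ on it.
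\item[{\rm(ii)}] If $y_1\cdots y_d\ne0$ and $\pi(y)\in\Omega$, then
\[
\zeta\mapsto u\big(\pi(y_1e^{\zeta_1},\dots,y_de^{\zeta_d})\big)
\]
extends holomorphically to $\max_l|\zeta_l|<c$, and is bounded there by $C\delta(\pi(y))^{-d}$.
\end{itemize}
\end{theorem}

Cauchy's inequalities turn (ii) into the derivative bounds stated in the introduction.

Take $x^*=0$. An open semianalytic set is locally a finite union of sets defined by strict inequalities \cite[Section 2]{BM88}. So there are nonzero real analytic germs $P_1,\dots,P_J$, $J\ge1$, vanishing at $0$, such that near $0$
\begin{equation}\label{descr}
\Omega=\bigcup_{S\in\mathcal S}\{P_j>0,\ j\in S\},\qquad
\R^d\setminus\Gamma_D=\bigcup_{S\in\mathcal S'}\{P_j>0,\ j\in S\}.
\end{equation}
Both families are nonempty, and $S=\emptyset$ is allowed. Write $B_r$ and $\BB_r$ for the real and complex balls of radius $r$ around $0$. We call $v:\BB_r\to\C^d$ \emph{$K$-admissible} if
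\begin{equation}\label{adm}
|v|\le K,\qquad \Lip(v)\le K,\qquad |v\cdot\partial P_j|\le K|P_j|\quad(1\le j\le J),
\end{equation}
where $\partial P_j$ is the complex gradient. All dot products are bilinear. Admissible fields need not be holomorphic.

\subsection{Construction of admissible fields}

\begin{lemma}\label{lem:geom}
There are $r>0$ and a nonzero real analytic germ $Q$, divisible by each $P_j$, with the following property. Let $\pi:(\C^d,0)\to(\C^d,0)$ be holomorphic and $Q\circ\pi$ monomial. Then there is $K$ such that, for every $l$ and every $y\in\C^d$ near $0$ with $y_1\cdots y_d\neq0$, some $K$-admissible field takes the value $y_l\partial_l\pi(y)$ at $\pi(y)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the choice of $Q$.} Let $n=d+J$ and $\gamma(z)=(z,P_1(z),\dots,P_J(z))$. Apply Theorem \ref{thm:most} to the union of smooth hypersurfaces
\[
X=\bigcup_j\{(z,p):p_j=0\}\ \cup\ \bigcup_j\{(z,p):p_j=P_j(z)\}\subset\C^n .
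\]
Choose generic unitary coordinates $q_1,\dots,q_n$ on $\C^n$. Since $\dim X^j\le j$, we have $X^j\cap\{q_I=0\}\subset\{0\}$ as germs, for every index set $I$ with $j$ elements. The projection $q\mapsto q_I$ is then finite on $X^j$. Hence for each $k\notin I$ there is a monic polynomial $R_{I,k}(q_I,q_k)$ in $q_k$, with holomorphic coefficients, that vanishes on $X^j$.

Form the product over all $I$ and $k$ of the polynomials $\lambda\mapsto R_{I,k}(\gamma_I(z),\gamma_k(z)+\lambda)$. Let $R(z,\lambda)$ be the product of its distinct monic irreducible factors other than $\lambda$, over the ring of holomorphic germs in $z$. The discriminant of $R$ and $R(z,0)$ are nonzero germs. Let $Q_0$ be their product with $P_1\cdots P_J$, and set $Q(z)=Q_0(z)\overline{Q_0(\bar z)}$.

If $Q\circ\pi$ is monomial, the roots of $R(\pi(y),\cdot)$ are simple and nonzero on a polydisc minus the coordinate hyperplanes. After the substitution $y_l=t_l^N$, $N=(\deg R)!$, they are single valued. They are bounded, so they extend holomorphically across the hyperplanes. They vanish only there, so they are monomial in $t$. Therefore every branch of every root satisfies, near $0$,
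\begin{equation}\label{root}
|y_l\partial_l\lambda|\le C|\lambda|.
\end{equation}

\emph{Step 2: approximate tangency.} Fix $y$ and $l$, and put $q=\gamma(\pi(y))$ and $\xi=y_l\partial_l(\gamma\circ\pi)(y)$. We claim that there is $c_0\in(0,\frac12)$ such that, if $d_j(q)<c_0d_{j-1}(q)$, then some $q'\in X^j\setminus X^{j-1}$ satisfies
\begin{equation}\label{tang}
|q'-q|\le Cd_j(q),\qquad d_{j-1}(q')\ge\tfrac12d_{j-1}(q),\qquad \dist(\xi,T_{q'}X^j)\le Cd_j(q).
\end{equation}

Let $a\in X^j$ be nearest to $q$, so that $d_{j-1}(a)\ge\frac12d_{j-1}(q)>0$. By Theorem \ref{thm:most}, an orthonormal basis of $T_aX^j$ extends to tangent fields with Lipschitz constants at most $C/d_{j-1}(q)$. Collect them in an $n\times j$ matrix $Y$. By the Cauchy--Binet formula, some $j\times j$ submatrix has $|\det Y_I(a)|\ge\binom nj^{-1/2}$. Thus $Y_I^{-1}$ is uniformly bounded on a ball of radius $c_1d_{j-1}(q)$ around $a$ that misses $X^{j-1}$.

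Solve $\dot w=Y(w)Y_I(w)^{-1}(q_I-a_I)$ with $w(0)=a$. The right-hand side is Lipschitz, tangent to the stratum, and bounded by $Cd_j(q)$. For small $c_0$ the solution stays in the ball and in the stratum up to time one. The point $q'=w(1)$ satisfies $q'_I=q_I$ and the first two inequalities in \eqref{tang}.

Near $q'$ the stratum is a holomorphic graph $w_k=F_k(w_I)$, $k\notin I$, because the columns of $Y(q')$ span its tangent space. Near the given $y$, the function
\[
\lambda_k=F_k(\gamma_I\circ\pi)-\gamma_k\circ\pi
\]
is a root of the product formed in Step 1. It is therefore identically zero or a branch of a root of $R$, and it satisfies \eqref{root}. Its value at $y$ is $q'_k-q_k$. The tangent vector at $q'$ with $I$-components $\xi_I$ differs from $\xi$ by $y_l\partial_l\lambda_k$ in the $k$th component. This proves \eqref{tang}.

\emph{Step 3: exact interpolation.} For $j=-1,0,\dots,n-1$ we construct a field $v^j$, tangent to all strata, with
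\[
\sup|v^j|+\Lip(v^j)\le C,\qquad|\xi-v^j(q)|\le Cd_j(q).
\]
Start with $v^{-1}=0$. If $d_j(q)\ge c_0d_{j-1}(q)$, take $v^j=v^{j-1}$. Otherwise take $q'$ from Step 2, and let $e$ be the orthogonal projection of $\xi-v^{j-1}(q)$ onto $T_{q'}X^j$. Since $v^{j-1}(q')$ lies in this space, \eqref{tang} gives
\[
|\xi-v^{j-1}(q)-e|\le Cd_j(q),\qquad |e|\le Cd_{j-1}(q').
\]
By Theorem \ref{thm:most}, $e$ extends to a tangent field $w$ with $\sup|w|+\Lip(w)\le C$. Then $v^j=v^{j-1}+w$ has the required properties. As $q\in X=X^{n-1}$, the last field $\tilde v=v^{n-1}$ satisfies $\tilde v(q)=\xi$.

Return to the coordinates $(z,p)$, and let $v(z)$ be the $z$-component of $\tilde v(\gamma(z))$. The top stratum is dense in $X$, so by continuity $\tilde v$ is tangent to each of the $2J$ hypersurfaces. Tangency to $\{p_j=P_j\}$ shows that the $p_j$-component of $\tilde v(\gamma(z))$ is $v\cdot\partial P_j$. Tangency to $\{p_j=0\}$ shows that this component of $\tilde v$ vanishes where $p_j=0$. Hence $|v\cdot\partial P_j|\le\Lip(\tilde v)|P_j|$, and $v$ is the desired field.
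\end{proof}

\subsection{Complex deformation of the domain}\label{ssec:deform}
Decrease $r$ so that \eqref{descr} and the coercivity of $A$ hold in $B_{2r}$, and so that $A$, $f$ and the $P_j$ are holomorphic and bounded on $\BB_{2r}$. The next lemma says that $u$ continues analytically in all admissible directions.

\begin{lemma}\label{lem:cont}
There are $\kappa,C>0$ with the following property. Let $\Psi$ be a holomorphic map from an open polydisc $\mathbb D$ centered at $0$ into $\BB_{r/2}$, real at real points, with $x_0=\Psi(0)\in\Omega$. Suppose that for all $\zeta\in\mathbb D$ and $t\in[0,1]$, the velocity $\frac{d}{dt}\Psi(t\zeta)$ is the value at $\Psi(t\zeta)$ of a $\kappa$-admissible field. Then the germ of $u\circ\Psi$ at $0$ extends holomorphically to $\mathbb D$, with modulus at most $C\delta(x_0)^{-d}$.
\end{lemma}

\begin{proof}
\emph{Step 1: replacing the boundary by weights.} Let $B$ be a ball containing $\overline\Omega\cup B_{2r}$. Outside $\Omega\cup B_{2r}$, set $A=c_A\id$ and $f=0$. Take $\chi\in C_c^\infty(B_{2r};[0,1])$ with $\chi=1$ on $B_r$. For $\mu\ge0$ put $p_j=P_j+(P_j^2+\mu^2)^{1/2}$ and
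\begin{align*}
G_\mu&=\chi\sum_{S\in\mathcal S}\prod_{j\in S}p_j+(1-\chi)\big(\dist(\cdot,\R^d\setminus\Omega)+\mu\big),\\
Z_\mu&=\chi\sum_{S\in\mathcal S'}\prod_{j\in S}p_j+(1-\chi)\big(\dist(\cdot,\Gamma_D)+\mu\big).
\end{align*}
The functions $G_0$ and $Z_0$ are Lipschitz and nonnegative. They are positive exactly on $\Omega$ and off $\Gamma_D$, respectively. For $\mu,\eta,\nu\in(0,1)$ define
\[
\rho=\frac{G_\mu^2}{G_\mu^2+\eta},\qquad W=\frac{\nu}{Z_\mu^2},\qquad
\|w\|_E^2=\int_B\rho\,(|\nabla w|^2+W|w|^2)\,dx.
\]
Let $u^\sharp\in H^1(B)$ solve
\begin{equation}\label{regul}
\int_B\rho\,(A\nabla u^\sharp\cdot\nabla\phi+Wu^\sharp\cdot\phi)\,dx=\int_B\rho f\cdot\phi\,dx\qquad\text{for all }\phi\in H^1(B).
\end{equation}
By Lemma \ref{lem:limit}, there is a sequence of triples $(\mu,\eta,\nu)$ along which
\begin{equation}\label{limits}
\begin{gathered}
\rho\to1\text{ and }W\to0\text{ locally uniformly in }\Omega,\qquad u^\sharp\to u\text{ in }L^2_{\rm loc}(\Omega),\\
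\int_B\rho|w|\,dx\le C\|w\|_E\quad\text{for all }w\in H^1(B).
\end{gathered}
\end{equation}
We work with one triple from this sequence. The constants $C$, $c$, $\sigma$ and $\kappa$ below depend neither on the triple nor on $x_0$.

\emph{Step 2: deformed problems.} Let $\mathcal O$ be the open set of $z\in\BB_r$ at which, for each $j$, $P_j(z)=\mu\sinh s_j(z)$ with $|\operatorname{Im}s_j(z)|<\pi/4$. It contains $B_r$, and $s_j$ and $p_j=\mu e^{s_j}$ are holomorphic on it. Put $B'=\overline B_{3r/4}$. For small $\sigma>0$, let $\mathcal D$ consist of the smooth maps $\Phi:B\to\C^d$ that equal the identity outside $B'$ and satisfy
\[
\Phi(B')\subset\mathcal O,\qquad\|\Phi-\id\|_{C^1}<\sigma,\qquad \max_{B'}|s_j\circ\Phi-s_j|<\sigma\quad(1\le j\le J).
\]
These conditions are open in the $C^1$ norm.

On $B'$, the quotient $(G_\mu\circ\Phi)/G_\mu$ is a convex combination of numbers $1+O(\sigma)$. The same holds for $Z_\mu$ and for $G_\mu^2+\eta$. Hence
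\begin{equation}\label{ratio}
|\rho\circ\Phi-\rho|\le C\sigma\rho,\qquad|W\circ\Phi-W|\le C\sigma W.
\end{equation}
With $\nabla_\Phi w=\nabla w\,(\nabla\Phi)^{-1}$, define $u_\Phi\in H^1(B;\C^m)$ by
\[
\int_B(\rho\circ\Phi)\big[(A\circ\Phi)\nabla_\Phi u_\Phi\cdot\nabla_\Phi\phi+(W\circ\Phi)u_\Phi\cdot\phi-(f\circ\Phi)\cdot\phi\big]\det\nabla\Phi\,dx=0
\]
for all $\phi\in H^1(B;\C^m)$. By \eqref{ratio}, this bilinear form differs from that of \eqref{regul} by at most $C\sigma$ in the norm $\|\cdot\|_E$. For small $\sigma$, the Lax--Milgram lemma and \eqref{limits} give a unique solution, with
\[
\|u_\Phi\|_E+\int_B\rho|u_\Phi|\,dx\le C.
\]
The coefficients are holomorphic functions of $(\Phi,\nabla\Phi)$. So $\Phi\mapsto u_\Phi$ is complex differentiable from $C^1$ to $H^1$, with derivative denoted by $u_\Phi'$.

Consider the ball $B(x_0,R)$, where $R=c\,\delta(x_0)$ and $c$ is small. Far enough along the sequence, $|\rho-1|\le\sigma$ and $W\le\sigma$ on this ball. The leading coefficient of the deformed system is then within $C\sigma$ of $A(x_0)$ there. Poincar\'e's inequality on the ball gives $\|u_\Phi\|_{L^2(B(x_0,R))}\le CR^{-d/2}$. We fix $\sigma$ so small that Lemma \ref{lem:holder} applies, and obtain
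\begin{equation}\label{point}
\sup_{B(x_0,R/2)}|u_\Phi|\le C\delta(x_0)^{-d}\qquad\text{for all }\Phi\in\mathcal D,
\end{equation}
together with a uniform H\"older bound. In particular, $u_\Phi(x_0)$ is a uniform limit of averages of $u_\Phi$. It is therefore holomorphic along finite-dimensional affine families in $\mathcal D$.

\emph{Step 3: locally, $u_\Phi(x_0)$ depends only on $\Phi(x_0)$.} Let $\xi$ be a smooth real field supported in $B'$, and $T_t=\id+t\xi$. For small real $t$, a change of variables and uniqueness give
\begin{equation}\label{repar}
u_{\Phi\circ T_t}=u_\Phi\circ T_t.
\end{equation}
Differentiating at $t=0$ yields $u'_\Phi[\nabla\Phi\,\xi]=\nabla u_\Phi\,\xi$. Both sides are complex linear in $\xi$, so the identity holds for complex $\xi$ as well. Thus
\[
u'_\Phi[w]=(\nabla_\Phi u_\Phi)\,w\qquad\text{for all smooth }w:B\to\C^d\text{ supported in }B'.
\]
The function $u_\Phi$ is smooth in $B_r$, since the coefficients are smooth there. Hence the derivative of $\Phi\mapsto u_\Phi(x_0)$ vanishes in every direction $w$ with $w(x_0)=0$.

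Fix a smooth real $\chi_0$ supported in $B'$ with $\chi_0(x_0)=1$. Define a holomorphic germ at $\Phi(x_0)$ by
\[
U_\Phi(z)=u_{\Phi+(z-\Phi(x_0))\chi_0}(x_0).
\]
Let $\Phi'$ be close to $\Phi$ in $C^1$. The segment from $\Phi'$ to $\Phi+(\Phi'(x_0)-\Phi(x_0))\chi_0$ lies in $\mathcal D$, and its direction vanishes at $x_0$. Hence $u_{\Phi'}(x_0)=U_\Phi(\Phi'(x_0))$. Applying this to $\Phi'+(z-\Phi'(x_0))\chi_0$ shows that $U_{\Phi'}=U_\Phi$ near $\Phi'(x_0)$. By \eqref{repar}, $U_{\id}=u^\sharp$ at real points near $x_0$.

Consequently, if $\Phi_t$ is a continuous path in $\mathcal D$ with $\Phi_0=\id$, then $u^\sharp$ continues analytically along $t\mapsto\Phi_t(x_0)$, with values bounded as in \eqref{point}.

\emph{Step 4: following a given path.} Fix $\zeta\in\mathbb D$ and put $z(t)=\Psi(t\zeta)$. Let $v_t$ be $\kappa$-admissible with $v_t(z(t))=\dot z(t)$. Take $\chi_1\in C_c^\infty(\BB_{2r/3};[0,1])$ equal to one on $\BB_{r/2}$. Take also a fine smooth partition of unity $\{\beta_i\}$ on $[0,1]$, points $t_i\in\operatorname{supp}\beta_i$, and mollifications $\tilde v_i$ of $\chi_1v_{t_i}$. Set
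\[
v(t,z)=\sum_i\beta_i(t)\tilde v_i(z)+\chi_1(z)e(t),
\]
where $e(t)$ is determined by $v(t,z(t))=\dot z(t)$. As the partition and the mollification are refined, $e$ and $\tilde v_i-\chi_1v_{t_i}$ tend to zero uniformly. We can therefore arrange that $v$ is smooth, is supported in $\BB_{3r/4}$, and satisfies
\[
|v|+\Lip_z(v)\le C\kappa,\qquad|v\cdot\partial P_j|\le\kappa(|P_j|+\mu).
\]
Its flow $\Phi_t$ satisfies $\|\Phi_t-\id\|_{C^1}\le e^{C\kappa}-1$ and $\Phi_t(x_0)=z(t)$. Along a trajectory that starts in $B'$, and as long as it stays in $\mathcal O$,
\[
|\dot s_j|\le\kappa\,\frac{|\sinh s_j|+1}{|\cosh s_j|}\le3\kappa .
\]
For $\kappa$ small in terms of $\sigma$, the trajectory does not leave $\mathcal O$, and $\Phi_t|_B\in\mathcal D$ for $0\le t\le1$.

By Step 3, the germ $u^\sharp\circ\Psi$ continues along every radius of $\mathbb D$. Since $\mathbb D$ is star-shaped, the germ extends holomorphically to $\mathbb D$, with the bound \eqref{point}. By \eqref{limits} and the H\"older bound, $u^\sharp\to u$ uniformly near $x_0$. Montel's theorem completes the proof.
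\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Apply Theorem \ref{thm:hir} to the germ $Q$ of Lemma \ref{lem:geom}. In each chart, $P_j\circ\pi$ has constant nonzero sign on each open orthant. Moreover, $Q$ is Lipschitz and vanishes on $\partial\Omega$ near $0$, so $\delta\ge c|Q|$. This proves (i).

For (ii), complexify $\pi$ and put $\Psi(\zeta)=\pi(y_1e^{\zeta_1},\dots,y_de^{\zeta_d})$. Let $y$ be small and $\max_l|\zeta_l|<1$. By Lemma \ref{lem:geom}, $\frac d{dt}\Psi(t\zeta)$ is the value at $\Psi(t\zeta)$ of a $K\sum_l|\zeta_l|$-admissible field. So Lemma \ref{lem:cont} applies on the polydisc of radius $\min(1,\kappa/(dK))$.
\end{proof}

\section{Error analysis}\label{sec:error}
We first approximate point values of $u$ outside a small set, and then recover derivatives by a spline construction. Constants are independent of the tolerances $\tau$ and $\epsilon$.

\begin{lemma}\label{lem:values}
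There is $C$ such that for each $\tau\in(0,\frac12)$ there are $w\in\mathcal A_{\tau,C}$ and a set $E$ of measure at most $C\tau$ with $|w-u|\le\tau$ on $\Omega\setminus E$.
\end{lemma}

\begin{proof}
Write $\ell=|\log\tau|$. Call a function $g$ \emph{cheap} on a compact set if there are a neighborhood $U$ of that set and a constant $C$ with the following property. For every $\tau\in(0,\frac12)$, there are $w\in\mathcal A_{\tau,C}$ and $E$ with $|E|\le C\tau$ such that
\[
|w(x')-g(x)|\le\tau\qquad\text{whenever }x\in U\setminus E,\ |x'-x|\le\tau^C.
\]
We show that the zero extension $\bar u$ of $u$ is cheap on $\overline\Omega$.

(a) \emph{A function that is cheap at each point of a compact set is cheap on the set.} Cover the set by finitely many balls $B(p_i,r_i/2)$ such that the local networks $w_i$ are valid on $B(p_i,2r_i)$. Then use $\sum_i\omega_iw_i$ with \eqref{pu}.

(b) \emph{Cheapness at a point is invariant under analytic changes of coordinates.} Near the point, a Taylor polynomial of degree $O(\ell)$ approximates the coordinate change to any fixed power of $\tau$. It needs $O(\ell^d)$ parameters and depth $O(\ell)$.

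(c) \emph{Let $\beta$ be a blow-up with smooth center. If $g\circ\beta$ is cheap at all points of $\beta^{-1}(p)$, then $g$ is cheap at $p$.} By (b), assume that $p=0$ and that the center is $\{x_1=\dots=x_k=0\}$. The $l$th chart of the blow-up has the coordinates $x_i/x_l$ for $i\le k$, $i\ne l$, together with the remaining $x_i$.

Discard the set where some $|x_i|<\tau$. Elsewhere, \eqref{inv} with $n=O(\ell)$ computes $x_i/x_l=x_ix_l/x_l^2$ and $t_l=x_l^2/\sum_{i\le k}x_i^2$ to any fixed power of $\tau$. Combine the charts by \eqref{pu} with $\chi_l=\Theta(4k\tilde t_l)$, where $\tilde t_l$ is the computed value of $t_l$. Some $\chi_l$ equals one, and $\chi_l\ne0$ forces $|x_i/x_l|\le\sqrt{5k}$. So each chart is used only near a compact part of the fiber, where (a) applies. The chart maps are Lipschitz, so the images of the exceptional sets have measure $O(\tau)$.

(d) \emph{In the coordinates of Theorem \ref{thm:reg}, $g=\bar u\circ\pi$ is cheap at $0$.} Let $y$ be real, with $\tau/4\le|y_l|\le t_0$ for all $l$, where $t_0$ is small and fixed. By the theorem, $g$ extends holomorphically to the polydisc $|z_l-y_l|<c|y_l|$, and is bounded there by $\tau^{-C}$.

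By \eqref{pu}, there is a partition of unity $\{\omega_i\}$ on $\{\tau/2\le|t|\le t_0/2\}$ with $O(\ell)$ members, supported in intervals $|t-a_i|\le c|a_i|/2$. Let $T_{\mathbf i}$ be the Taylor polynomial of $g$ at $(a_{i_1},\dots,a_{i_d})$, of degree $C'\ell$ in each variable. Set
\begin{equation}\label{tensor}
w(y)=\sum_{\mathbf i}\omega_{i_1}(y_1)\cdots\omega_{i_d}(y_d)\,T_{\mathbf i}(y).
\end{equation}
Discard the set where some $|y_l|<\tau$. Near the remaining points, the Taylor error is at most $\tau/2$ for large $C'$, and $|\nabla g|\le\tau^{-C}$. This gives the required accuracy.

The $O(\ell^2)$ functions $\omega_i(y_l)((y_l-a_i)/(ca_i))^k$ are computed with depth $O(\ell)$ and $O(\ell^3)$ parameters. The sum \eqref{tensor} combines $O(\ell^{2d})$ products of $d$ of them, with coefficients bounded by $\tau^{-C}$. Thus $w\in\mathcal A_{\tau,C}$.

Starting from (d), apply (c) once for each blow-up. This shows that $\bar u$ is cheap at every point of $\overline\Omega$, and (a) completes the proof.
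\end{proof}

\begin{theorem}\label{thm:approx}
Assume {\rm(A1)--(A3)}. There is $C$ such that the following hold for all $\epsilon\in(0,\frac12)$.
\begin{itemize}
\item[{\rm(i)}] Some $w\in\mathcal A_{\epsilon,C}$ satisfies $\|u-w\|_{C^2(\Omega_\epsilon)}\le\epsilon$, where $\Omega_\epsilon=\{x\in\Omega:\delta(x)>\epsilon\}$.
\item[{\rm(ii)}] If $\Omega$ is a Lipschitz domain and $u\in H^{1+s}(\Omega)$ for some $s>0$, then some $w\in\mathcal A_{\epsilon,C}$ satisfies $\|u-w\|_{H^1(\Omega)}\le\epsilon$.
\end{itemize}
\end{theorem}

The condition on $u$ in (ii) holds, for example, if $\Gamma_D=\partial\Omega$ or, more generally, if $\Gamma_D$ is Ahlfors $(d-1)$-regular \cite{HMW}.

\begin{proof}
(i) After scaling, assume $\overline\Omega\subset(0,1)^d$. Let $h=2^{-k}<\epsilon/(16\sqrt d)$. Take $w_0$ and $E$ from Lemma \ref{lem:values}, with $\tau$ so small that $|E|<h^d$. By averaging over translations, some translate $\Lambda$ of the lattice $h\mathbb Z^d$ misses $E$. With the centered tensor product cubic B-spline $\mathsf B$, put
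\[
w(x)=\sum_{z\in\Lambda}w_0(z)\,\mathsf B\big((x-z)/h\big).
\]
This spline operator reproduces a quadratic polynomial $p$ up to an additive constant $O(h^2|\nabla^2p|)$. Interior estimates give $\|u\|_{C^3(\Omega_{\epsilon/2})}\le C\epsilon^{-3-d/2}$. Hence
\[
\|u-w\|_{C^2(\Omega_\epsilon)}\le Ch\epsilon^{-3-d/2}+Ch^{-2}\tau\le\epsilon,
\]
if $h$ and then $\tau$ are comparable to suitable powers of $\epsilon$.

It remains to realize $w$ with a bounded number of copies of $w_0$. We use digit extraction and folding, which are standard in network approximation; cf.\ \cite{Yarotsky}. Split $\Lambda$ into $8^d$ classes modulo $8h$, and consider one class and one coordinate. After a shift, the coordinate $t$ lies in $[0,2]$ and the nodes are $4h+8h\mathbb Z$. The sum $b(t)$ of their univariate B-splines is even and $8h$-periodic, and it vanishes within $2h$ of $8h\mathbb Z$.

The odd function $\mathrm{sg}(t)=2\Theta((t/h+3)/2)-1$ equals the sign of $t$ for $|t|\ge h$. For $c=1,\frac12,\dots,8h$ in turn, run the two recursions
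\[
t\mapsto t-\tfrac c2\big(1+\mathrm{sg}(t-c)\big),\qquad t\mapsto(t-c)\,\mathrm{sg}(t-c).
\]
If $b(t)\ne0$, the first returns $t$ modulo $8h$ exactly, and hence determines the nearest node $\hat t$. Each step of the second preserves $b$ and maps $[0,2c]$ into $[0,c]$. It ends in $[0,8h]$, where $b$ is a single B-spline and thus a network. So $b(t)$ is computed exactly for every $t\in[0,2]$. The contribution of the class to $w$ is $w_0(\hat x)$ times the product of these $d$ functions $b$. This costs $O(k)$ additional parameters and layers.

(ii) Assume $s\le1$. There are finitely many balls $B(p_i,r_i)$ covering $\overline\Omega$ and vectors $e_i$ such that $x+te_i\in\Omega_{ct}$ for $x\in\Omega\cap B(p_i,2r_i)$ and small $t>0$. Extending $u$ to $H^{1+s}(\R^d)$ and using \eqref{pu}, we get
\[
\Big\|u-\sum_i\omega_i\,u(\cdot+te_i)\Big\|_{H^1(\Omega)}\le Ct^s.
\]
Choose $t$ as a power of $\epsilon$ with $Ct^s\le\epsilon/2$. Then replace $u$ in the sum by the network from (i), with a sufficiently high power of $\epsilon$ as tolerance.
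\end{proof}

\begin{remark}
The construction is linear in the Taylor coefficients in \eqref{tensor}. Fix $A$, and let $f$ range over the sources that are holomorphic and bounded by one on a fixed complex neighborhood of $\overline\Omega$. All constants are then uniform, and all approximants lie in a single linear space of dimension $O(|\log\epsilon|^{2d})$. This space plays the role of the enrichment space, although no singular exponent enters it.
\end{remark}

We now turn to the method of Section \ref{ssec:pinn}. We assume the \emph{capacity density condition}
\begin{equation}\label{cdc}
\operatorname{cap}\big(\overline B(x,t)\setminus\Omega,\ B(x,2t)\big)\ge c\,t^{d-2}\qquad(x\in\partial\Omega,\ 0<t\le1).
\end{equation}
It holds for Lipschitz domains and for all domains with uniform exterior cones, and it allows cracks. Let $u_1\in H_0^1(\Omega)$ solve $-\Delta u_1=1$. We use \eqref{cdc} only through two classical consequences, Hardy's inequality and H\"older decay at the boundary \cite{Ancona}: for some $a>0$,
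\begin{equation}\label{hardy}
\|\phi/\delta\|_{L^2(\Omega)}\le C\|\nabla\phi\|_{L^2(\Omega)}\quad(\phi\in H^1_0(\Omega)),\qquad u_1\le C\delta^a.
\end{equation}

\begin{theorem}\label{thm:pinn}
Let $\Omega$ be bounded, open and semialgebraic, and satisfy \eqref{cdc}. Let $f$ be analytic near $\overline\Omega$, and let $u\in H^1_0(\Omega)$ solve $-\Delta u=f$. There is $C$ such that every network $v$ satisfies
\[
\|u-\psi v\|_{H^1(\Omega)}^2\le C\mathcal L(v),
\]
and $\inf_{\mathcal A_{\epsilon,C}}\mathcal L\le\epsilon^2$ for all $\epsilon\in(0,\frac12)$. Hence, with $N=C|\log\epsilon|^{2d}$, every minimizer $\hat v$ of $\mathcal L$ over $\mathcal A_{\epsilon,C}$ satisfies
\[
\|u-\psi\hat v\|_{H^1(\Omega)}\le C\exp\big(-bN^{1/(2d)}\big),
\]
where $b>0$ is independent of $N$.
\end{theorem}

\begin{proof}
The error $e=u-\psi v$ lies in $H^1_0(\Omega)$, and
\[
\|\nabla e\|_{L^2}^2=\int_\Omega(\Delta(\psi v)+f)\,e\,dx\le\mathcal L(v)^{1/2}\|e/\delta\|_{L^2}.
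\]
The first assertion follows from \eqref{hardy}.

Next we cut $u$ off along level sets of $u_1$. The maximum principle gives $|u|\le Cu_1$ and $u_1\ge\delta^2/(2d)$. The function $u_1+|\cdot-x|^2/(2d)$ is positive and harmonic in $B(x,\delta(x))$, so $|\nabla u_1|\le d\,u_1/\delta$.

Let $\tau>0$ be small. Test the equation for $u_1$ with $\min(u_1,4\tau)$, and that for $u$ with $u\,(1-\Theta(u_1/(2\tau)))^2$. This gives, in turn,
\[
\int_{\{u_1<4\tau\}}|\nabla u_1|^2\,dx\le C\tau,\qquad\int_{\{u_1<2\tau\}}|\nabla u|^2\,dx\le C\tau.
\]
Put $u^\tau=\Theta(u_1/\tau)u$. Its residual vanishes where $u_1\ge2\tau$. Elsewhere the pointwise bounds above give $\delta|\Delta u^\tau+f|\le C(\sqrt\tau+|\nabla u|+|\nabla u_1|)$. Thus
\begin{equation}\label{cut}
\|\delta(\Delta u^\tau+f)\|_{L^2(\Omega)}^2\le C\tau.
\end{equation}

By the \L ojasiewicz inequality \cite[Chapter 2]{BCR}, $c\,\delta^k\le\psi\le C\delta$ on $\Omega$ for some $k$. By \eqref{hardy}, there is $t=c\tau^{k/a}$ such that $\psi\ge2t$ wherever $u_1\ge\tau/2$. Let $\tilde u$ and $\tilde u_1$ approximate $u$ and $u_1$ as in Theorem \ref{thm:approx}(i). Choose the tolerance $\epsilon'\le\tau/2$ so small that $\{\psi\ge t\}\subset\Omega_{\epsilon'}$. Define the network
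\[
v=\inv_n(\psi)\,\Theta(\psi/t)\,\Theta(\tilde u_1/\tau)\,\tilde u.
\]
Both $\psi v$ and $u^\tau$ vanish on $\{\psi<2t\}$. On $\{\psi\ge2t\}$ we have
\[
\psi v=\big(1-(1-\psi)^{2^n}\big)\Theta(\tilde u_1/\tau)\tilde u,
\]
and the $C^2$ norms of $u$ and $u_1$ there are at most $\tau^{-C}$. Since $\Theta\in C^{2,1}$,
\[
\|\psi v-u^\tau\|_{C^2(\Omega)}\le\tau^{-C}\big(\epsilon'+4^n(1-2t)^{2^n-2}\big).
\]
This is at most $\tau$ if $\epsilon'$ is a high power of $\tau$ and $n$ is a large multiple of $|\log\tau|$. By \eqref{cut}, $\mathcal L(v)\le C\tau$. Taking $\tau=c\epsilon^2$ completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
At a planar corner, the blow-up $\pi(y)=(y_1,y_1y_2)$, $y_1>0$, turns the singular function $\operatorname{Im}(x_1+ix_2)^\lambda$ into $y_1^\lambda\operatorname{Im}(1+iy_2)^\lambda$. Along an edge of varying opening, the first factor becomes $y_1^{\lambda(y_3)}$. Both are analytic in logarithmic coordinates, whatever $\lambda$ is. This is why the exponents need not be known.
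\end{example}

\begin{example}
The junction of two equal pipes,
\[
\Omega=\{x_1^2+x_3^2<1,\ |x_2|<2\}\cup\{x_2^2+x_3^2<1,\ |x_1|<2\},
\]
is Lipschitz and semialgebraic. Four curved reentrant edges meet at $(0,0,1)$, where the tangent cone is a half-space. So $\Omega$ is not locally diffeomorphic to a cone, and the theory of corner domains does not apply. Theorems \ref{thm:reg}, \ref{thm:approx} and \ref{thm:pinn} all apply to its Dirichlet Poisson problem with an analytic source.
\end{example}

\begin{example}
Rotating a simple polygon through an angle that depends analytically on the height gives a Lipschitz semianalytic solid with varying cross section, as asked about in \cite{HJZ}. For its Dirichlet problem, Theorem \ref{thm:approx}(ii) gives an exponential rate in the energy norm. The same holds for circular cones, and for Lipschitz polytopes in any dimension.
\end{example}

\section{Conclusions}\label{sec:concl}
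We have shown that, under (A1)--(A3), the geometric singularities of an elliptic problem are resolved by finitely many blow-ups followed by logarithmic coordinates. This gives exponential approximation by networks away from the boundary. Under the additional conditions of Theorems \ref{thm:approx}(ii) and \ref{thm:pinn}, it gives exponential convergence in the energy norm.

Several questions remain. First, Theorem \ref{thm:pinn} concerns minimizers of the continuous loss. We have not analyzed quadrature or optimization errors, and we report no computations. Second, we give no effective bound on the constants or on the number of blow-ups, and we do not know whether $2d$ can be lowered to the $hp$ exponent $2d-1$. Third, the Maxwell system and elasticity with traction conditions are not pointwise coercive and are not covered. Lemma \ref{lem:geom} does not involve the equation, so only Lemma \ref{lem:cont} would have to be extended to obtain their regularity.

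\appendix
\section{Technical preliminaries}
The first lemma uses the notation of Step 1 in the proof of Lemma \ref{lem:cont}.

\begin{lemma}\label{lem:limit}
There is a sequence of triples $(\mu,\eta,\nu)$ along which \eqref{limits} holds.
\end{lemma}

\begin{proof}
Fix $\nu$. We let $\mu\to0$ and then $\eta\to0$, passing to subsequences as needed.

Consider functions $w$, depending on $(\mu,\eta)$, with $\|w\|_E\le1$. In this iterated limit they converge weakly in $H^1_{\rm loc}(\Omega)$ and strongly in $L^2_{\rm loc}(\Omega)$ to some $w_*$ with
\[
\int_\Omega\big(|\nabla w_*|^2+\nu|w_*|^2/Z_0^2\big)\,dx\le1.
\]
As $Z_0$ is Lipschitz, $|w_*||\nabla\Theta(Z_0/t)|\le C|w_*|Z_0^{-1}1_{\{Z_0<2t\}}$. Hence $\Theta(Z_0/t)w_*\to w_*$ in $H^1(\Omega)$ as $t\to0$, and $w_*\in V$.

For compact $K\subset\Omega$ we have $\int_{B\setminus K}\rho|w|\le C_\nu(\int_{B\setminus K}\rho)^{1/2}$, and $\limsup_{\mu\to0}\int_{B\setminus K}\rho\le|\Omega\setminus K|$. Therefore $\int_B\rho|w|\to\int_\Omega|w_*|$. Applying this to near maximizers and using (A2), we obtain
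\begin{equation}\label{dual}
\limsup_{\eta\to0}\,\limsup_{\mu\to0}\ \sup_{\|w\|_E\le1}\int_B\rho|w|\,dx\le C_P|\Omega|^{1/2}.
\end{equation}
The bound is independent of $\nu$. For complex $w$, treat the real and imaginary parts separately.

It follows that the solutions $u^\sharp$ have limits $u^{\eta,\nu}$ as $\mu\to0$, and then $u^\nu\in V$ as $\eta\to0$, with $\|\nabla u^\nu\|_{L^2}\le C$. Let $\phi\in H^1(\Omega)$ be bounded and vanish near $\Gamma_D$. Such functions are dense in $V$. The function $\Theta(G_0/t)\phi$ has compact support in $\Omega$, so we may use it in \eqref{regul} and let $\mu\to0$. At $\mu=0$ we have $\rho\le G_0^2/\eta$, and so
\[
\int_\Omega\rho\,|\phi|^2|\nabla\Theta(G_0/t)|^2\,dx\le C\eta^{-1}\|\phi\|_{L^\infty}^2\,|\{0<G_0<2t\}|\to0\qquad(t\to0).
\]
Thus $u^{\eta,\nu}$ satisfies \eqref{regul}, with $\mu=0$ and integrals over $\Omega$, for the test function $\phi$ itself. Letting $\eta\to0$ gives
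\[
\int_\Omega\big(A\nabla u^\nu\cdot\nabla\phi+\nu Z_0^{-2}u^\nu\cdot\phi\big)\,dx=\int_\Omega f\cdot\phi\,dx.
\]
Since $Z_0^{-2}$ is bounded on the support of $\phi$, every weak limit of $u^\nu$ in $V$ as $\nu\to0$ solves \eqref{problem}, and so equals $u$. Choosing first $\nu$, then $\eta$ and then $\mu$ small along these subsequences, and using \eqref{dual}, gives the required sequence.
\end{proof}

The second lemma is standard. It follows from the interior $W^{1,p}$ estimates for constant coefficient systems, $2\le p\le2d$, by perturbation and Morrey's embedding; see \cite[Chapters 5 and 7]{GM}.

\begin{lemma}\label{lem:holder}
Let $A_0$ be a constant real tensor with $A_0\xi\cdot\xi\ge c_A|\xi|^2$. There are $\sigma_0,C>0$, depending only on $d$, $m$, $c_A$ and a bound for $|A_0|$, with the following property. Let $R\le1$, and let $\tilde A$ and $b$ be complex measurable coefficients with $|\tilde A-A_0|\le\sigma_0$ and $|b|\le1$. If $w\in H^1(B_R;\C^m)$ solves $-\operatorname{div}(\tilde A\nabla w)+bw=g$, then
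\[
\sup_{B_{R/2}}|w|+R^{1/2}[w]_{C^{1/2}(B_{R/2})}\le C\big(R^{-d/2}\|w\|_{L^2(B_R)}+\|g\|_{L^\infty(B_R)}\big).
\]
\end{lemma}

\end{document}
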